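\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Exact Convergence Rate of Adaptively Sampled Means for $\varphi$-Mixing Random Variables with Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the common mean of a $\varphi$-mixing sequence can be estimated when the decision to observe a term may depend on the terms at least $m$ steps earlier. Suppose that $\varphi(j)\le C(j+1)^{-r}$ with $r>0$, that the moments of order $1+\alpha>1$ have a known bound, and that at least half of the first $n$ terms are observed. Put $\gamma=\alpha/(1+\alpha)$. For $e^{-n}\le\delta\le1/8$, the smallest error that can be guaranteed with probability $1-\delta$, over all such sequences and sampling rules, has the order
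\[
\Big(\frac{\log(1/\delta)}{n}\Big)^{\min\{\gamma,\,1/2\}}+m^{-\min\{(r+1)\gamma,\;r+1/2\}}.
\]
A truncated mean attains it, and stationary examples show that no estimator does better. We also prove that the number of nearly independent observations that can be extracted from $n$ terms of a stationary sequence with this mixing rate is, in the worst case, of order $n^{(r+1)/(r+2)}$. The usual block bound gives only $n^{r/(r+1)}$.
\end{abstract}

\section{Introduction}

The times at which a heavy-tailed sequence is observed are often chosen in the light of its earlier values. For example, an investor holds an asset on day $k$ ($w_k=1$) or does not ($w_k=0$) according to past returns, and a bandit algorithm pulls an arm according to past rewards. Suppose that $w_k$ may depend on $X_1,\dots,X_{k-m}$, so that information is used with a delay of $m$ steps. For independent variables, $\sum_k w_k(X_k-\EE X_k)$ is a martingale whatever the delay. For dependent variables the selection creates a bias. How fast does the mean of the selected observations converge, and how long must the delay be for the selection to do no harm?

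We first review the earlier work. Write $\gamma=\alpha/(1+\alpha)$ and $p=\log(1/\delta)$. For i.i.d.\ variables with a bounded moment of order $1+\alpha\le2$, Bubeck et al.${}^{[2]}$ showed that a truncated mean has error $O((p/n)^\gamma)$ with probability $1-\delta$, and Devroye et al.${}^{[3]}$ proved that this is optimal. Bubeck et al.\ also asked about bandits with dependent rewards. Prompted by this question, Tang and Han${}^{[8]}$ considered sequences with $\varphi(j)\le C(j+1)^{-r}$, $r>2$, and $0<\alpha<1$. They split each variable into a main part and a tailed part, used blocks of length of order $(n/p)^{1/(r+1)}$, and obtained the rate $n^{-\gamma}$ in probability for the mean of all $n$ terms.

Adaptive sampling of dependent sequences has been studied for bounded or sub-Gaussian variables. Gr\"unew\"alder and Khaleghi${}^{[4]}$ showed that it can destroy $\varphi$-mixing, and they bounded the bias by $2\|X_1\|_\infty\varphi(m)$ when the sampling times are at least $m$ apart. Decisions with delay $m$ appear in Zadorozhnyi et al.${}^{[12]}$ and Ab\'el\`es et al.${}^{[1]}$, under hypotheses that include bounded $\varphi$-mixing sequences. These works control $\EE(X_k\mid X_1,\dots,X_{k-m})-\EE X_k$ one term at a time. Under the mixing rate above, that approach bounds the bias by $O(m^{-r})$ for bounded variables and by $O(m^{-r\gamma})$ under the moment condition.

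This leaves two questions about the theorem of Tang and Han. Its sampling times are fixed, so it does not say whether the rate survives the adaptive sampling that motivates it. One may also ask whether the standard block method, which yields about $n^{r/(r+1)}$ nearly independent observations, finds as many as possible.

This paper answers both questions, assuming the same mixing condition with any $r>0$. In Section 2 we find the exact worst-case rate for rules that observe at least half of the terms. The delay costs $m^{-(r+1)\gamma}+m^{-r-1/2}$, which is smaller than the termwise bounds by a power of $m$, and no estimator can avoid this cost. For $\alpha\le1$, the rate $(p/n)^\gamma$ therefore survives exactly when $m$ is at least of order $(n/p)^{1/(r+1)}$. Thus the block length in the proof of Tang and Han is a threshold of the problem itself. In Section 3 we show that, for stationary sequences, the best possible exponent in the second question is $(r+1)/(r+2)$.

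\section{Convergence rate of the adaptively sampled mean}

Let $\{X_k,k\ge1\}$ be real random variables. Put $\FF_t=\sigma(X_k,\,k\le t)$, which is trivial for $t\le0$, and $\FF_t^\infty=\sigma(X_k,\,k\ge t)$. For an event $A$ of positive probability write $\PP_A=\PP(\cdot\mid A)$, with expectation $\EE_A$. Let
\[
\varphi(j)=\sup\{|\PP_A(B)-\PP(B)|:\ t\ge1,\ A\in\FF_t,\ \PP(A)>0,\ B\in\FF_{t+j}^\infty\}.
\]
For fixed positive numbers $C,r,\alpha$ we consider the conditions
\begin{align}
&\varphi(j)\le C(j+1)^{-r},\qquad j\ge1,\label{mix}\\
&\EE|X_k|^{1+\alpha}\le1,\qquad k\ge1.\label{mom}
\end{align}
The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $C,r,\alpha$, and on the parameters $q,\rho$ where these occur.

\medskip
\textbf{Remark 1.} Any other moment bound is reduced to \eqref{mom} by scaling. Stationarity is not assumed in the upper bounds of this section. The case treated in [8] is $r>2$, $\alpha<1$.

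\medskip
We shall bound the influence of the past on a whole block at once. By an \emph{array} we mean a finite family $(f_k,k\in I)$ in which $f_k$ is a function of $X_k$, $\EE f_k=0$ and $|f_k|\le b$. For an array we write
\[
S=\sum_{k\in I}f_k,\qquad S_u=\sum_{k\in I,\,k\le u}f_k,\qquad M=\max_u|S_u|,\qquad \sigma^2=\sum_{k\in I}\EE f_k^2 .
\]
The first lemma is known, see Utev${}^{[10]}$. We include a short proof.

\medskip
\textbf{Lemma 1.} \textit{Under \eqref{mix}, every array satisfies $\EE S^2\le K\sigma^2$.}

\medskip
\textbf{Proof.} Let $v(n)\le\sqrt n$ be the least constant such that $\|S\|_2\le v(n)\sigma$ whenever $I$ lies in an interval of $n$ integers. Put $g=\lfloor\sqrt n\rfloor$. For $n$ larger than an absolute constant, the middle third of the interval contains at least $g/4$ disjoint runs of $g$ integers. One of them contributes at most $4\sigma^2/g$ to $\sigma^2$. Removing it leaves two intervals of length at most $2n/3$, with sums $S'$ and $S''$. Ibragimov's inequality${}^{[5]}$ gives $|\EE S'S''|\le2\varphi(g)^{1/2}\|S'\|_2\|S''\|_2$. Hence
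\[
v(n)\le\big(1+\varphi(g)^{1/2}+2g^{-1/2}\big)\,v(\lfloor2n/3\rfloor).
\]
The factor is $1+O(n^{-\min\{r,1\}/4})$, so iteration gives $v(n)\le K$. \eop

\textbf{Lemma 2.} \textit{Assume \eqref{mix}. Let $q\ge2$, $l\ge1$ and $A\in\FF_t$, and let the array satisfy $I\subset[t+l,\infty)$. Then, for $x\ge0$ and $0\le\theta\le c/(\sigma+b)$,}
\begin{align}
\PP_A(M>x)&\le K\exp\{-cx/(\sigma+b)\},\label{tail}\\
|\EE_AS|&\le K\varphi(l)^{1-1/q}\Big[\sigma+\Big(\sum_{k\in I}\EE|f_k|^q\Big)^{1/q}\Big]+K\varphi(l)b,\label{bias}\\
\EE_A\big(S^2e^{\theta|S|}\big)&\le K\big(\sigma^2+\varphi(l)b^2\big).\label{bern}
\end{align}

\textbf{Proof.} We begin by carrying out, under $\PP_A$, the $\varphi$-mixing form of the Hoffmann-J{\o}rgensen argument due to Peligrad${}^{[6]}$. We may assume $\sigma>0$. Put $\eta=3^{-q}/8$ and choose an integer $g\ge1$ with $C(g+1)^{-r}\le\eta$.

Suppose first that the elements of $I\cup\{t\}$ are at least $g$ apart. By Lemma 1 and Chebyshev's inequality, there is $a=K\sigma$ such that
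\[
\PP_B(|S-S_u|>a)\le\eta+\varphi(g)\le2\eta\qquad(u\in I\cup\{t\},\ B\in\FF_u).
\]
Apply this at $u$ and also at the first $u'>u$ with $|S_{u'}-S_u|>2a$. It gives
\[
\PP_B\Big(\max_{u'\ge u}|S_{u'}-S_u|>2a\Big)\le\frac{2\eta}{1-2\eta}\le4\eta .
\]
Splitting according to the first $u$ with $|S_u|>x$, we obtain, for $x,y\ge0$,
\begin{equation}\label{hj}
\PP_A(M>x+y+2a)\le\PP_A\big(\max_k|f_k|>y\big)+4\eta\,\PP_A(M>x).
\end{equation}
For $y=x\ge2a$ the left side is at least $\PP_A(M>3x)$. Integrating against $qx^{q-1}dx$ and using $4\eta=3^{-q}/2$, we get
\begin{equation}\label{ros}
\EE_AM^q\le K\Big(\sigma^q+\sum_{k\in I}\EE_A|f_k|^q\Big).
\end{equation}
Next take $y=b$ and put $z=2a+b$. Then \eqref{hj} gives
\[
\PP_A(M>iz)\le2^{1-i}\,\PP_A(M>z)\le2^{1-i}\min\{1,\,z^{-2}\EE_AM^2\},\qquad i\ge1 .
\]
This proves \eqref{tail}. Since $e^{1/2}<2$, summing over the events $iz<M\le(i+1)z$ also gives $\EE_A(M^2e^{\theta M})\le K\EE_AM^2$ for $\theta z\le1/2$. By \eqref{ros} with $q=2$,
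\begin{equation}\label{bern0}
\EE_A\big(M^2e^{\theta M}\big)\le K\Big(\sigma^2+\sum_{k\in I}\EE_Af_k^2\Big).
\end{equation}
A general $I$ splits into at most $g$ sets of the above kind and at most $g$ single points. For a single point \eqref{tail}, \eqref{ros} and \eqref{bern0} are trivial. Since $M$ is at most $2g$ times the largest of the maxima of the pieces, the three inequalities hold for every $I$ after a change of $K$ and $c$.

On $\FF_{t+l}^\infty$, the positive and negative parts of $\PP_A-\PP$ have mass at most $\varphi(l)$ and are dominated by $\PP_A$ and $\PP$ respectively. Since $\EE S=0$, H\"older's inequality yields
\begin{equation}\label{hold}
|\EE_AS|\le\varphi(l)^{1-1/q}\big[(\EE_A|S|^q)^{1/q}+(\EE|S|^q)^{1/q}\big].
\end{equation}
Both moments are bounded by \eqref{ros}, which also applies to $A=\Omega$.

It remains to replace the conditional moments of the $f_k$ by unconditional ones. Put $h_k=|f_k/b|^q\in[0,1]$, $x=\sum\EE_Ah_k$ and $y=\sum\EE h_k$. Apply \eqref{ros} and \eqref{hold}, with exponent 2, to the array $h_k-\EE h_k$. As $(h_k-\EE h_k)^2\le h_k+\EE h_k$, this gives
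\[
x-y\le K\big(\varphi(l)(x+y)\big)^{1/2}\le\tfrac12(x+y)+K\varphi(l).
\]
Therefore $\sum\EE_A|f_k|^q\le3\sum\EE|f_k|^q+K\varphi(l)b^q$. Together with \eqref{ros} and \eqref{hold}, this proves \eqref{bias}. The case $q=2$ and \eqref{bern0} prove \eqref{bern}. \eop

For $l$ bounded terms, \eqref{bias} gives $\varphi(l)^{1-1/q}\sqrt l$, which is not quite the right order. The next lemma removes the loss. We stop the sum when it becomes large, so that it is bounded. The stop is decided some time in advance, so that the discarded terms have a small conditional mean, and this time is shortened as the sum grows.

\medskip
\textbf{Lemma 3.} \textit{Assume \eqref{mix} and let $0<\rho<1/2$. Let $l\ge1$ and $A\in\FF_t$, and let the array satisfy $I\subset[t+l,t+2l)$, $\EE f_k^2\le1$ and $|f_k|\le l^\rho$. Then $|\EE_AS|\le Kl^{1/2-r}$.}

\medskip
\textbf{Proof.} Let $\Lambda(l)$ be the supremum of $h^{r-1/2}|\EE_AS|$ over all $h\le l$ and all $t$, $A$ and arrays that satisfy the hypotheses with $h$ in place of $l$. It is finite and nondecreasing in $l$. Fix $t$, $A$ and an array as in the lemma, and put $f_k=0$ for $k\notin I$. We may assume $t\ge1$, since otherwise $\EE_AS=0$.

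If $u\ge t+l$, $B\in\FF_u$, $1\le h\le l$ and $J\subset I\cap[u+h,\infty)$, then
\begin{equation}\label{scale}
\Big|\EE_B\sum_{k\in J}f_k\Big|\le K\Lambda(l)\,l^{1/2-r}(l/h)^r .
\end{equation}
Indeed, $J$ is covered by the intervals $[u+H,u+2H)$ with $H=2^ih<l$, $i\ge0$. On such an interval the array $(H/l)^\rho f_k$ satisfies the hypotheses with $H$ in place of $l$. The interval thus contributes at most $\Lambda(l)(l/H)^\rho H^{1/2-r}\le\Lambda(l)l^{1/2-r}(l/H)^r$. Summing over $i$ gives \eqref{scale}.

Let $L=\lceil\log_2l\rceil$, $h_j=\lceil2^{-j}l\rceil$ and $x_j=x\sqrt l/(j+1)^2$, where the constant $x$ is chosen below. Put $\tau_0=t+l-1$ and $D_0=\tau_0+l$. For $0\le j<L$ define
\begin{align*}
\tau_{j+1}&=\min\{u\in(\tau_j,D_j]:\ |S_u-S_{\tau_j}|>x_j\},\\
D_{j+1}&=\min\{D_j,\ \tau_{j+1}+h_{j+1}\},
\end{align*}
where $\tau_{j+1}=\infty$ if $\tau_j=\infty$ or if there is no such $u$. Let $T=D_L$.

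Whenever $\tau_j<\infty$, we have $\tau_j\le D_j\le\tau_j+h_j$. If $j^*$ is the last index with $\tau_{j^*}<\infty$, then $T=D_{j^*}$. For $j<j^*$ we have $|S_{\tau_{j+1}}-S_{\tau_j}|\le x_j+l^\rho$. The final increment $|S_T-S_{\tau_{j^*}}|$ is at most $x_{j^*}$ if $j^*<L$. If $j^*=L$, it is at most $l^\rho$, because $h_L=1$. Hence
\[
|S_T|\le2x\sqrt l+(L+1)l^\rho\le(2x+K)\sqrt l .
\]
As $S_T$ is $\FF_{t+l}^\infty$-measurable,
\begin{equation}\label{stopped}
|\EE_AS_T-\EE S_T|\le2(2x+K)\sqrt l\,\varphi(l).
\end{equation}

We turn to the discarded terms. For $1\le j\le L$ we have $2^{j-1}<l$, and so $h_{j-1}^{1/2}+l^\rho\le K\sqrt l\,2^{-j(1/2-\rho)}$. On each event $A\cap\{\tau_{j-1}=u\}\in\FF_u$, apply \eqref{tail} to the array $(f_k,\ u<k\le u+h_{j-1})$. This gives
\[
\PP_A(\tau_j<\infty)\le K\exp\{-cx\,2^{j(1/2-\rho)}/j^2\}.
\]
Now
\[
S-S_T=\sum_{j=1}^L\ \sum_{D_j<k\le D_{j-1}}f_k .
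\]
The $j$th inner sum is empty unless $\tau_j<\infty$. On the event $\{\tau_j=u,\ D_{j-1}=d\}\in\FF_u$ it runs over the fixed set $u+h_j<k\le d$. By \eqref{scale} and $l/h_j\le2^j$,
\[
|\EE_A(S-S_T)|\le K\Lambda(l)\,l^{1/2-r}\sum_{j\ge1}2^{jr}\exp\{-cx\,2^{j(1/2-\rho)}/j^2\}.
\]
Choose $x=x(C,r,\rho)$ so large that the right side is at most $\Lambda(l)l^{1/2-r}/4$. The same bound holds with $\Omega$ in place of $A$. Since $\EE S=0$, \eqref{stopped} now gives
\[
l^{r-1/2}|\EE_AS|\le K+\Lambda(l)/2 .
\]
This argument applies to every $h\le l$ in place of $l$. Hence $\Lambda(l)\le K+\Lambda(l)/2$, and $\Lambda(l)\le2K$. \eop

A \emph{sampling rule with delay $m\ge1$} is a sequence of variables $w_k\in\{0,1\}$ such that $w_k$ is $\FF_{k-m}$-measurable. The term $X_k$ is observed when $w_k=1$. From now on $e^{-n}\le\delta\le1/8$, and
\[
p=\log(1/\delta),\qquad s=1+\alpha,\qquad\gamma=\alpha/s,\qquad\kappa=\min\{(r+1)\gamma,\ r+1/2\},
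\]
\[
R=(p/n)^{\min\{\gamma,1/2\}}+m^{-\kappa},\qquad\varepsilon=p/n+m^{-r-1},\qquad b_*=\varepsilon^{-1/s}.
\]
As in [8], we split $X_k-\EE X_k$ into a main part and a tailed part,
\[
Y_k=X_k\one(|X_k|\le b_*)-\EE\big(X_k\one(|X_k|\le b_*)\big),\qquad Z_k=X_k-\EE X_k-Y_k .
\]

\textbf{Theorem 1.} \textit{Under \eqref{mix} and \eqref{mom}, every sampling rule with delay $m$ satisfies}
\begin{equation}\label{upper}
\PP\Big(\Big|\frac1n\sum_{k=1}^nw_kY_k\Big|>KR\Big)\le\delta,\qquad
\EE\Big|\frac1n\sum_{k=1}^nw_kZ_k\Big|\le2R .
\end{equation}

\textbf{Proof.} We have $b_*^{-\alpha}=\varepsilon b_*=\varepsilon^\gamma\le R$. The second inequality follows from $\EE|Z_k|\le2b_*^{-\alpha}$.

Put $l=\min\{\lceil m/2\rceil,\lfloor n/p\rfloor\}$. Let $v=b_*^{2-s}$ if $s\le2$, and $v=1$ if $s>2$. Then $\EE Y_k^2\le v$, and the definitions give
\begin{equation}\label{par}
\varphi(l)\le Kl\varepsilon,\qquad l^{-r-1/2}\le KR,\qquad\varepsilon b_*^2\le2v,\qquad(pv/n)^{1/2}\le R .
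\end{equation}
For $1\le i\le\lceil n/l\rceil$ let
\[
I_i=((i-1)l,\,il]\cap[1,n],\qquad t_i=(i-2)l+1,\qquad\xi_i=\sum_{k\in I_i}w_kY_k .
\]
Then $I_i\subset[t_i+l,t_i+2l)$. Since $2l\le m+1$, the weights $w_k$, $k\in I_i$, are $\FF_{t_i}$-measurable. On any $A\in\FF_{t_i}$ on which these weights are constant, $\xi_i$ equals the sum of an array with $b=2b_*$ and $\sigma^2\le lv$. The lemmas hold for every such $A$, so they give almost sure bounds on conditional expectations given $\FF_{t_i}$.

We claim that
\begin{equation}\label{blockbias}
|\EE(\xi_i\mid\FF_{t_i})|\le KlR .
\end{equation}
If $s\le2$, then $v=\varepsilon b_*^2$, and \eqref{bias} with $q=2$ bounds the left side by
\[
K(l\varepsilon\cdot lv)^{1/2}+Kl\varepsilon b_*\le Kl\varepsilon^\gamma .
\]
If $s>2$, write $Y_k=Y_k'+Y_k''$, where $Y_k'$ is the centered truncation of $X_k$ at the level $\min\{b_*,l^{1/s}\}$. Lemma 3 with $\rho=1/s$ applies to $Y_k'/2$, so these terms contribute at most $Kl^{1/2-r}\le KlR$. The remaining terms satisfy
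\[
|Y_k''|\le2b_*,\qquad\sum_{k\in I_i}\EE(Y_k'')^2\le l^{2/s},\qquad\sum_{k\in I_i}\EE|Y_k''|^s\le2^sl .
\]
By \eqref{bias} with $q=s$, they contribute at most $K(l\varepsilon)^\gamma l^{1/s}+Kl\varepsilon b_*\le Kl\varepsilon^\gamma$. This proves \eqref{blockbias}.

Take $\theta=c\,(p/(nv))^{1/2}$. We have $lv\le nv/p$ and $b_*^2\le2v/\varepsilon\le2nv/p$, so \eqref{bern} applies if $c$ is small. With \eqref{par} it gives $\EE(\xi_i^2e^{\theta|\xi_i|}\mid\FF_{t_i})\le Klv$. From $e^x\le1+x+x^2e^{|x|}$ and $\theta v\le cR$ we obtain
\[
\EE(e^{\pm\theta\xi_i}\mid\FF_{t_i})\le\exp\{K\theta lR\}.
\]
The variables $\xi_{i-2},\xi_{i-4},\dots$ are $\FF_{t_i}$-measurable. Let $U$ be the sum of the $\xi_i$ over the odd $i$, or over the even $i$. Successive conditioning gives $\EE e^{\pm\theta U}\le e^{K\theta nR}$, and hence
\[
\PP(\pm U>KnR+2p/\theta)\le\delta^2 .
\]
Finally, $p/\theta\le KnR$ by \eqref{par}, and $4\delta^2\le\delta$. \eop

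The next theorem shows that the rate $R$ cannot be improved by any estimator. This is so even for stationary sequences, and for a rule that never looks at the terms it skips.

\medskip
\textbf{Theorem 2.} \textit{For every $m\ge1$ there is a sampling rule with delay $m$ which uses only the values it has observed, selects at least $n/2$ of the first $n$ terms for every $n$, and has the following property. For $e^{-n}\le\delta\le1/8$ and any estimator $\hat\mu$ based on $(w_k,w_kX_k)_{k\le n}$, there is a strictly stationary sequence satisfying \eqref{mix} and \eqref{mom} such that}
\begin{equation}\label{lower}
\PP(|\hat\mu-\EE X_1|\ge cR)>\delta .
\end{equation}

\textbf{Proof.} As in Example 1 of [4], the last observed value decides how long to wait. Select $1,\dots,m$. Whenever $k$ is selected, select $k+m$ if $3X_k$ is an even integer, and select $k+2m$ otherwise. No other index is selected. This rule has delay $m$. In each residue class modulo $m$, the first index is selected and no two successive indices are skipped. Thus $\sum_{k\le n}w_k\ge n/2$.

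We use the two-point method, see Tsybakov${}^{[9]}$. Write $\mathrm{TV}$ for total variation distance. If two models have means $2a$ apart and the laws of the data are at distance $\mathrm{TV}$, then under one of them $\hat\mu$ errs by at least $a$ with probability at least $(1-\mathrm{TV})/2$. It suffices to prove \eqref{lower} with $R$ replaced by each of
\[
m^{-(r+1)\gamma},\qquad m^{-r-1/2},\qquad(p/n)^\gamma,\qquad(p/n)^{1/2}.
\]

Put $d=\min\{1/4,C/2\}(2m+1)^{-r}$. Let $G_0,G_1$ be laws on the integers whose absolute moments of order $s$ are at most 1, whose means differ by $\Delta>0$, and which satisfy
\begin{equation}\label{close}
\mathrm{TV}(G_0^{\otimes2m},G_1^{\otimes2m})\le d .
\end{equation}
Take independent variables $e_k,V_k,V_k'$, $k\in\mathbb Z$, with $e_k$ uniform on $\{0,1\}$, $V_k\sim G_0$ and $V_k'\sim G_1$. Call $k$ \emph{hidden} if $e_{k-m}=1$ and $e_{k-2m}=0$. Set
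\[
X_k=\frac{e_k+2W_k}3,\qquad W_k=\begin{cases}V_k'&\text{if $k$ is hidden},\\ V_k&\text{otherwise}.\end{cases}
\]
This sequence is strictly stationary and satisfies \eqref{mom}.

To verify \eqref{mix}, let $\mathfrak G_t=\sigma(e_k,V_k,V_k':k\le t)$, which contains $\FF_t$. Form $(\tilde X_k)_{k>t}$ from $(X_k)_{k>t}$ by using $V_k$ in place of $W_k$ for $t<k\le t+2m$. The new sequence is independent of $\mathfrak G_t$. Given $\mathfrak G_t$ and all the $e_k$, the two sequences have product laws that differ in at most $2m$ factors. By \eqref{close}, these laws are within distance $d$. So for every $A\in\mathfrak G_t$, including $\Omega$, the law of $(X_k)_{k>t}$ under $\PP_A$ is within $d$ of one fixed law. Thus $\varphi(j)\le2d$ for all $j$. Moreover $\varphi(j)=0$ for $j>2m$, and \eqref{mix} follows.

Compare this model with the i.i.d.\ model $X_k=(e_k+2V_k)/3$. An index is hidden with probability $1/4$, so the two means differ by $\Delta/6$. In both models $3X_k$ is even exactly when $e_k=0$, so the selected indices are the same function of $(e_k)$. A selected index $k>m$ has $e_{k-m}=0$ or $e_{k-2m}=1$, and is therefore not hidden. Given $(e_k)$, the laws of the observed values can thus differ only at the indices $1,\dots,m$. Hence the laws of the data are within distance $d\le1/4$, for every $n$. Under one of the two models,
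\[
\PP(|\hat\mu-\EE X_1|\ge\Delta/12)\ge3/8>\delta .
\]

We make two choices of $G_0,G_1$. First, let $G_0$ be the point mass at 0, and let $G_1$ put mass $\eta=d/(2m)$ at $\lfloor\eta^{-1/s}\rfloor$ and the rest at 0. Then \eqref{close} holds, and $\Delta\ge\eta^\gamma/2\ge cm^{-(r+1)\gamma}$. Second, let $G_0\{\pm1\}=1/2$ and $G_1\{\pm1\}=(1\pm\eta)/2$ with $\eta=d/\sqrt m$. The Kullback--Leibler divergence of $G_1$ from $G_0$ is at most $\eta^2$, so Pinsker's inequality gives \eqref{close}. Here $\Delta=\eta\ge cm^{-r-1/2}$.

The other two terms come from standard i.i.d.\ examples, compare [3]. Let $\eta=p/(8n)$, so that $(1-\eta)^n\ge\delta^{1/4}$. Consider the two laws that put mass $1-\eta$ at 0 and mass $\eta$ at $\eta^{-1/s}$ or at $-\eta^{-1/s}$. Their means are $\pm\eta^\gamma$, and their $n$-fold products satisfy $1-\mathrm{TV}=(1-\eta)^n$. Consider also the two laws on $\{-1,1\}$ with means $\pm\eta^{1/2}$. Their Hellinger affinity is $(1-\eta)^{1/2}$, so by Le Cam's inequality their products satisfy $1-\mathrm{TV}\ge(1-\eta)^n/2$. In both cases, even if all $n$ terms are observed, one of the two error probabilities is at least $\delta^{1/4}/4>\delta$. \eop

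In the next two corollaries we assume that $\EE X_k=\mu$ for all $k$, and we consider rules with $\sum_{k\le n}w_k\ge n/2$. Define the truncated mean
\[
\hat\mu_T=\sum_{k=1}^nw_kX_k\one(|X_k|\le b_*)\Big/\sum_{k=1}^nw_k .
\]
Since $|\EE(X_k\one(|X_k|\le b_*))-\mu|\le b_*^{-\alpha}\le R$, the two theorems give the following.

\medskip
\textbf{Corollary 1.} \textit{Under \eqref{mix} and \eqref{mom}, every such rule with delay $m$ satisfies $\PP(|\hat\mu_T-\mu|\le KR)\ge1-\delta$. Up to the constant, no smaller error can be guaranteed for all such sequences and rules, even by an estimator that depends on the rule.}

\medskip
For $\alpha\le1$ we have $\kappa=(r+1)\gamma$, so that $R=(p/n)^\gamma\,[1+(n/(pm^{r+1}))^\gamma]$.

\medskip
\textbf{Corollary 2.} \textit{Let $0<\alpha\le1$. An error of order $(p/n)^\gamma$ can be guaranteed with probability $1-\delta$, for all sequences satisfying \eqref{mix} and \eqref{mom} and all such rules with delay $m$, if and only if $m$ is at least of order $(n/p)^{1/(r+1)}$.}

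\medskip
\textbf{Remark 2.} Fix $\delta$ and apply Markov's inequality to the tailed part in \eqref{upper}. For the same rules, the ordinary mean of the selected observations then has error $O(n^{-\min\{\gamma,1/2\}}+m^{-\kappa})$ in probability. Taking $w_k=1$ and $m=n$ recovers the rate of [8]. For nonrandom weights and $r>2$, an exponential bound for the main parts is also available from Samson${}^{[7]}$. What is new in Theorems 1 and 2 is the dependence on $m$.

\medskip
\textbf{Remark 3.} Tang and Han found that the tailed parts are the slower ones. For the selection bias this comparison can be made exactly. Bounded values force an error of order $m^{-r-1/2}$, and rare large values force an error of order $m^{-(r+1)\gamma}$. The large values dominate if and only if $\alpha<2r+1$.

\medskip
\textbf{Remark 4.} The models with hidden indices do not depend on $n$. Hence, for any fixed $m$, no estimator is consistent for all stationary sequences satisfying \eqref{mix} and \eqref{mom} under the rule of Theorem 2.

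\section{Number of nearly independent observations}

The standard way to transfer a result from independent to mixing data is to keep $N$ evenly spaced terms out of $n$. Their joint law is within total variation distance $(N-1)\varphi(\lfloor n/N\rfloor)$ of the product law, see Yu${}^{[11]}$. Under \eqref{mix}, this allows $N$ to be of order $n^{r/(r+1)}$. Inequality \eqref{bias} allows more.

An \emph{extractor} is a Markov kernel from $\mathbb R^n$ to $\mathbb R^N$, applied to $(X_1,\dots,X_n)$. It may not depend on the law of the sequence. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and put
\[
h(n,N)=\inf\ \sup\ H^2\big(\text{law of the output},\,F^{\otimes N}\big).
\]
The infimum is over all extractors, the supremum is over all strictly stationary sequences satisfying \eqref{mix}, and $F$ is the law of $X_1$.

\medskip
\textbf{Theorem 3.} \textit{For $2\le N\le n$, with constants depending only on $C$ and $r$,}
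\[
c\min\Big\{1,\frac{N^{r+2}}{n^{r+1}}\Big\}\le h(n,N)\le K\min\Big\{1,\frac{N^{r+2}}{n^{r+1}}\Big\}.
\]

\textbf{Proof.} The upper bound is trivial if $N>n/2$. Otherwise let $l=\lfloor n/(2N)\rfloor$ and $J_i=((2i-1)l,\,2il]$. Choose $T_i$ uniformly in $J_i$, independently of each other and of the data, and output $U_i=X_{T_i}$, $1\le i\le N$.

Rounding the $X_k$ to finitely many values preserves \eqref{mix}. By martingale convergence, $H^2$ is the limit of its values along finer and finer roundings. So we may assume that $F$ has finite support.

Let $A$ be an atom of $\FF_{(2i-2)l}$ and let $G=l^{-1}\sum_{k\in J_i}\PP_A(X_k\in\cdot)$. On the support of $F$, put
\[
g(x)=\frac{G(x)-F(x)}{G(x)+F(x)},\qquad\Delta=\sum_x\frac{(G(x)-F(x))^2}{G(x)+F(x)} .
\]
The array $f_k=g(X_k)-\EE g(X_k)$, $k\in J_i$, has $b=2$, $\sigma^2\le l\Delta$ and $\EE_AS=l\Delta$. By \eqref{bias} with $q=2$, we have $l\Delta\le K(\varphi(l)\,l\Delta)^{1/2}+K\varphi(l)$. Hence
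\begin{equation}\label{hell}
H^2(G,F)\le\Delta\le K\varphi(l)/l .
\end{equation}
The conditional law of $U_i$ given $U_1,\dots,U_{i-1}$ is a mixture of such laws $G$. By convexity, its squared Hellinger distance from $F$ is also at most $K\varphi(l)/l$. In the affinity between the law of the output and $F^{\otimes N}$, sum out the coordinates from the last to the first. This shows that the affinity is at least $1-KN\varphi(l)/l$. Since $l\ge n/(4N)$, the upper bound follows.

For the lower bound fix an extractor, and put
\[
L=\lceil4n/N\rceil,\qquad\eta=\frac{\min\{1,C\}}{2L(L+1)^r}.
\]
Take independent variables $a_k,e_k$, $k\in\mathbb Z$, where $a_k$ is uniform on an alphabet of $Q$ letters and $\PP(e_k=1)=\eta=1-\PP(e_k=0)$. Define the words
\[
\zeta_k=\begin{cases}(a_k)&\text{if }e_k=0,\\(a_k,a_{k-1},\dots,a_{k-L})&\text{if }e_k=1.\end{cases}
\]
They lie in a finite set $\mathcal Z$. For an injection $\Theta:\mathcal Z\to[0,1]$, let $X_k=\Theta(\zeta_k)$. This sequence is strictly stationary, and $\varphi(j)=0$ for $j>L$. Replacing $e_{t+1},\dots,e_{t+L}$ by 0 makes $(X_k)_{k>t}$ independent of $\FF_t$, and changes it with conditional probability at most $L\eta$. So $\varphi(j)\le2L\eta$ for all $j$, and \eqref{mix} holds.

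Let $B_\Theta\subset\mathbb R^N$ consist of the points that have a coordinate outside $\Theta(\mathcal Z)$, or two coordinates whose words have a letter in common. Then
\[
F^{\otimes N}(B_\Theta)\le N^2(L+1)^2/Q .
\]

Now choose the values of $\Theta$ independently and uniformly in $[0,1]$, independently of the words. The letters $a_1,\dots,a_n$ are distinct except with probability $n^2/Q$ at most. Condition on any $\zeta_1,\dots,\zeta_n$ for which they are distinct. Then $X_1,\dots,X_n$ are i.i.d.\ uniform, and the other values of $\Theta$ are independent of the output. Almost surely, the output can therefore avoid $B_\Theta$ only by listing the $X_k$, $k\in J$, for some set $J$ of $N$ indices. The probability that it lists a given $J$ does not depend on the words on which we conditioned.

Of the $N-1$ gaps between successive elements of $J$, fewer than $n/L\le N/4$ exceed $L$. Hence at least $N/4$ elements $k\in J$ have another element of $J$ in $[k-L,k)$. If $e_k=1$ for one of them, then two of the listed words share a letter. Consequently
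\[
\PP(\text{output}\notin B_\Theta)\le(1-\eta)^{N/4}+n^2/Q,
\]
and the same inequality holds for some fixed injection $\Theta$. By the Cauchy--Schwarz inequality on $B_\Theta$ and on its complement, the affinity between the law of the output and $F^{\otimes N}$ is then at most
\[
\big((1-\eta)^{N/4}+n^2/Q\big)^{1/2}+\big(N^2(L+1)^2/Q\big)^{1/2}.
\]
Letting $Q\to\infty$ gives $h(n,N)\ge1-(1-\eta)^{N/8}\ge c\min\{1,N\eta\}$. Since $L\le5n/N$, we have $\eta\ge c(N/n)^{r+1}$, which proves the lower bound. \eop

\section{Conclusion}

Under the mixing condition \eqref{mix} and the moment condition \eqref{mom}, consider sampling rules with delay $m$ that observe at least half of the terms. For $e^{-n}\le\delta\le1/8$, the best worst-case error in estimating a common mean is of order $(p/n)^{\min\{\gamma,1/2\}}+m^{-\kappa}$. For $\alpha\le1$, the rate of Tang and Han extends to all such rules when the delay is at least of the order of their block length $(n/p)^{1/(r+1)}$. For shorter delays no estimator can guarantee it.

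The same inequality for the conditional mean of a block shows how far the reduction to independent data can go. At a fixed small Hellinger error, of order $n^{(r+1)/(r+2)}$ nearly independent observations can be extracted from every stationary sequence satisfying \eqref{mix}, and no extractor guarantees a larger order.

\end{document}
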